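# One Random Bundle Menu Learns Demand Curves at the Rate of Price Experiments When Customers Are Diverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Problem definition:* A firm sells $I$ products through one bundle menu and never changes a price. We ask what it can learn about demand when valuations are additive and lie in $[0,1]^I$, but have an unknown, correlated and nonparametric distribution. *Methodology/results:* The answer depends on the index $\kappa=\mathbb E\exp(-\|V-V'\|_2^2/90)$, where $V$ and $V'$ are the valuations of two random customers. The index is exponentially small in $I$ when tastes have an idiosyncratic component of fixed size. We construct a menu of two-part tariffs, drawn at random once, under which self-selection imitates a randomized experiment. Over populations with $\kappa\le\bar\kappa$, for nearly all feasible $\bar\kappa$, the minimax $L^1$ error for a product's demand curve from $N$ customers has order $(1/N+\bar\kappa)^{1/3}$. With unrestricted adaptive pricing it has order $N^{-1/3}$. At any fixed accuracy, if $I^2\kappa$ is small enough, $O(I)$ purchases also recover the joint distribution function and the demand curves of all $2^I$ bundles, up to small shifts in price. Extensions cover synergy within categories and unobserved no-purchases. *Managerial implications:* For learning demand curves, one well-designed menu is worth about $1/\kappa$ single-customer price experiments. Our constants are conservative, so the guarantees concern large catalogs.

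## 1. Introduction

Many firms cannot run price experiments. Their prices are fixed by catalogs or contracts, or they are unwilling to quote different prices to different customers. They can, however, post one price list on which the cost of a product depends on what is bought with it. Memberships, service plans and packages with add-ons are price lists of this kind.

Setting prices requires the distribution of customers' valuations, and bundle sales carry information about it. Ma and Simchi-Levi (2022) show that sales under a single bundle discount suffice to fit linear demand curves when valuations are independent across products. Chen et al. (2022) allow correlation and general menus. They assume Gaussian valuations and prove identification from $I+1$ separate-selling price lists. This leaves a basic question. Can bundle sales replace price variation when valuations are neither independent nor parametric?

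There are three obstacles. First, under any menu a purchase reveals only whether the valuation of a given product exceeds one threshold. Second, the threshold depends on the customer's other valuations, which may be correlated with the one of interest. Third, customers with similar tastes face similar thresholds, so a large sample may repeat the same few experiments.

We show that the first two obstacles are no more costly than under randomized pricing, and we determine the cost of the third. The firm draws a list of plans, each consisting of a fee and a price for every product. It charges for each bundle according to the cheapest plan. With suitable fees, the prices in a customer's chosen plan are independent across products given her valuations, and the selection bias can be removed exactly. Customers who are far apart in Euclidean distance choose nearly independent plans.

We make three contributions. Unless stated otherwise, valuations are additive and lie in $[0,1]^I$. Probabilities include the one-time draw of the menu.

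- **One menu imitates an experiment.** The purchases of $N$ customers can be converted into $N$ independent noisy reports of their full valuation vectors, up to total variation distance $\binom N2\kappa$ (Theorem 1 and Corollary 1).
- **The value of one menu has a sharp order.** Over populations with index at most $\bar\kappa$, the minimax error for a demand curve is $\Theta((1/N+\bar\kappa)^{1/3})$, on nearly the whole feasible range of $\bar\kappa$ (Theorem 2). Changing prices improves the rate only when $N\gg1/\bar\kappa$.
- **Dependence is also learned.** At fixed accuracy and for small $I^2\kappa$, $O(I)$ purchases give the joint distribution function and every bundle's demand curve, up to small price shifts (Theorem 3). If synergy is confined to categories of bounded size and customers are diverse, one menu also separates synergy from correlation (Proposition 1).

These are approximation guarantees. One menu produces finitely many market shares, so it cannot identify a nonparametric distribution exactly.

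## 2. Literature Review

The closest papers are Ma and Simchi-Levi (2022) and Chen et al. (2022). Relative to the first, we drop independence and recover whole demand curves. Relative to the second, we drop both normality and price variation. In exchange, the firm must design the menu and its customers must be diverse. Jedidi et al. (2003) and Letham et al. (2014) fit parametric models of bundle valuations. Kalavasis et al. (2026) characterize when a Gaussian mean is identified from a convex partition, with known covariance.

In econometrics, bundle demand is identified through variables that shift the utility of individual products (Gentzkow 2007, Fox and Lazzati 2017). Hedonic methods can use a single nonlinear price schedule (Ekeland et al. 2004, Bajari and Benkard 2005). They rely on first-order conditions for continuous characteristics, whereas indivisible products give only inequalities. Wang (2026) derives bounds when the assignment of menus depends on preferences. In our design that dependence has a known form. Yu et al. (2026) reduce the number of assortment experiments to a logarithmic one, and Dai et al. (2026) study the information in menus for a single product under dynamic pricing. We know of no earlier guarantee for learning correlated, nonparametric valuations of indivisible products from one menu.

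Our methods draw on three sources. First, selecting a point of a Poisson process so that it has a prescribed law underlies the continuous logit model (Dagsvik 1994) and the Poisson functional representation (Li and El Gamal 2018). Theorem 1(i), and the bound on the chosen plan's rank in Proposition 3, are instances of that construction. Angel and Spinka (2019) and Li and Anantharam (2019) use it to make selections from similar laws agree. We implement it with prices and show that selections from dissimilar laws are nearly independent. Our index plays the role of the collision probability in the leftover hash lemma (Impagliazzo et al. 1989).

Second, the cube-root rate is classical for current status data (Groeneboom and Wellner 1992), and our lower bounds use Assouad's method (Tsybakov 2009). Third, Theorem 3 adapts the analytic continuation used for lossy population recovery by Moitra and Saks (2013) and Polyanskiy et al. (2017). Correcting for selection makes our statistics signed, so we work with second moments in place of uniform bounds.

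## 3. Bundle Sales Data and Estimation

A bundle is a vector $x\in\{0,1\}^I$. A menu is a function $p:\{0,1\}^I\to[0,\infty]$ with $p(0)=0$, where an infinite price means that the bundle is not offered. Customers $n=1,\dots,N$ have independent valuations $V_n$ drawn from an unknown distribution $\nu$ on $[0,1]^I$. Each buys a bundle maximizing $V_n\cdot x-p(x)$, with ties broken by a fixed order. The firm observes the bundles bought.

A *one-menu policy* draws a menu once, independently of the customers, and shows it to everyone. An *experimenting policy* may choose a new menu for each customer, using randomization and all earlier purchases. In both cases $\nu$ is fixed beforehand.

The demand curve of product $i$ is $D_i(t)=\mathbb P(V_i>t)$, and that of bundle $x$ is $D_x(t)=\mathbb P(x\cdot V>t)$. The joint distribution function is $F$. We write $c$ and $C$ for positive universal constants, with subscripts showing any dependence.

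**Definition 1 (Similarity index).** For independent $V,V'\sim\nu$ and $\beta\in(0,1]$, let
$$\kappa_\beta(\nu)=\mathbb E\exp\big(-\beta^2\|V-V'\|_2^2/90\big),\qquad \kappa(\nu)=\kappa_1(\nu).$$

For $K$ equally common and widely separated customer types, $\kappa\approx1/K$.

### 3.1. A Menu of Two-Part Tariffs

Let $\lambda=\delta_0+\delta_1+\mathrm{Leb}$ on $[0,1]$, and let $\Pi=(\lambda/3)^{\otimes I}$. Draw price vectors $q^1,q^2,\dots$ independently from $\Pi$. Independently, let $T_1<T_2<\cdots$ be the points of a unit-rate Poisson process. Plan $a$ has prices $q^a$ and fee $f_a=\beta^{-1}\log(T_a/T_1)$. The posted menu is
$$p(x)=\min_a\,\{f_a+q^a\cdot x\}.\tag{1}$$
Only the finitely many plans with $f_a\le I$ matter. The menu is nonnegative and monotone, and it does not depend on $\nu$. One may take $\beta=1$; smaller values give shorter menus (Section 5.3).

A customer with valuations $v$ obtains surplus $S_v(q)=\sum_i(v_i-q_i)^+$ from prices $q$. She therefore selects the plan minimizing $T_a/w_v(q^a)$, where
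$$w_v(q)=\frac{e^{\beta S_v(q)}}{\int e^{\beta S_v}\,d\Pi}.$$
This plan is almost surely unique. Any plan attaining (1) at her bundle is optimal for her, so the firm can read her plan off her purchase.

Let $q_n$ be the prices in customer $n$'s plan. Her *record* is $(q_n,y_n)$, where $y_{ni}=1$ if she buys product $i$ and $0<q_{ni}<1$, and $y_{ni}=0$ otherwise. Almost surely, $y_{ni}=\mathbb 1\{0<q_{ni}<V_{ni}\}$.

The probability measure $Q_v=w_v\Pi$ is a product measure. Its $i$th factor has density $e^{\beta(v_i-q)^+}/z(v_i)$ with respect to $\lambda$, where
$$z(u)=e^{\beta u}+2-u+\frac{e^{\beta u}-1}{\beta}\in[3,2e].$$
In the *ideal experiment*, the pairs $(V_n,q_n)$ are independent, with $V_n\sim\nu$ and $q_n\mid V_n\sim Q_{V_n}$. We write $\mathbb E^*$ for its expectation.

### 3.2. The Estimator

Under $Q_v$, prices depend on the unobserved valuations. The following score corrects for this. For Lipschitz $\phi:[0,1]\to\mathbb R$ with $\phi(0)=0$, define
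$$g_\phi(q,y)=y\,\big[z(q)\phi'(q)-\beta(2-q)\phi(q)\big],\tag{2}$$
with $\phi'=0$ where the derivative does not exist. For $L\ge1$, call $\phi$ an *$L$-ramp* if it is also nondecreasing, $L$-Lipschitz and at most one.

**Lemma 1 (Unbiased scores).** *Under $Q_v$, the scores $g_{\phi_i}(q_i,y_i)$, $i=1,\dots,I$, are independent with means $\phi_i(v_i)$. If $\phi_i$ is an $L$-ramp, its score lies in $[-2,6L]$ and has second moment at most $18L\,\phi_i(v_i)$.*

**Algorithm 1 (Demand curves from one menu).**

1. Draw the menu (1), post it, and convert each purchase into a record.
2. Fix a bandwidth $h\in(0,1]$ and let $\phi_t(u)=\min\{1,(u-t)^+/h\}$.
3. Return $\hat D_i(t)=N^{-1}\sum_n g_{\phi_t}(q_{ni},y_{ni})$, truncated to $[0,1]$.

## 4. Theoretical Properties

We first explain why bundling, randomization and diversity are all needed. We then compare the menu with the ideal experiment and derive the estimation guarantees. Proofs not given here are in the appendix.

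### 4.1. When One Menu Is Informative

Fix any menu and the valuations $v_{-1}$ of products $2,\dots,I$. For $b\in\{0,1\}$, let $U_b=\max\{v_{-1}\cdot x_{-1}-p(x):x_1=b\}$, and put
$$\tau(v_{-1})=U_0-U_1.\tag{3}$$
The customer buys one fixed bundle if $v_1<\tau$ and another if $v_1>\tau$. Learning $D_1$ thus requires $\tau$ to vary across customers.

**Example 1 (Separate selling).** Under one additive price list, $\tau$ is constant. If all customers share the same valuation of product 1, the firm learns one bit about it, however large $N$ is.

**Example 2 (A nonrandom menu).** Fix a menu and a bundle $x$ that is optimal at $v=(\frac12,\dots,\frac12)$. Every customer with $v_i>\frac12$ on $x$ and $v_i<\frac12$ off $x$ strictly prefers $x$. All populations in this subcube produce the same data, including very diverse ones. A uniform guarantee therefore needs a random menu.

Equation (3) also explains the Euclidean distance in Definition 1. When finite, $\tau$ is 1-Lipschitz in each coordinate. If the other valuations are independent and lie in intervals of lengths $\ell_i$, the Efron–Stein inequality gives $\operatorname{Var}\tau\le\sum_i\ell_i^2/4$ under every menu.

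**Example 3 (Idiosyncratic tastes).** Suppose valuations are independent given an arbitrary latent variable $U$, and let $\sigma^2(U)=I^{-1}\sum_i\operatorname{Var}(V_i\mid U)$. This covers factor models with independent noise, and finite mixtures of nonsingular Gaussians clipped to $[0,1]^I$. Condition on $(U,V')$ and use $e^{-r}\le1-\frac{90}{91}r$ for $0\le r\le\frac1{90}$ to obtain
$$\kappa_\beta(\nu)\le\mathbb E\exp\big(-\beta^2I\sigma^2(U)/91\big).\tag{4}$$
If $\sigma^2(U)$ is bounded away from zero, the index is exponentially small in $I$, whatever dependence $U$ creates.

### 4.2. Self-Selection as Randomization

**Theorem 1.** *Post the menu (1). For every $\nu$ on $[0,1]^I$, the following hold.*

*(i) Given $V_n$, the vector $q_n$ has law $Q_{V_n}$.*

*(ii) The law of $(V_n,q_n)_{n\le N}$ is within total variation distance $\binom N2\kappa_\beta(\nu)$ of the ideal experiment. Two given customers choose the same plan with probability at most $\kappa_\beta(\nu)$.*

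*(iii) If $|g(q,y)|\le G(q)$, where $G$ is bounded and depends on at most $k$ coordinates, then*
$$\mathbb E\Big(\frac1N\sum_{n}g(q_n,y_n)-\mathbb E^*g\Big)^2\le e^k\Big(\frac1N+2\kappa_\beta(\nu)\Big)\int G^2\,d\Pi.$$

The proof computes the joint density of the selected plans. It dominates the ideal density except on an event where one customer would prefer another's plan. The probability of that event is controlled by the overlap of $Q_v$ and $Q_{v'}$, which decays exponentially in $\|v-v'\|_2^2$.

Apply part (iii) to the scores of $\phi(u)=u$ and $\phi(u)=u^2$, and to products of scores for two different products. This gives closed-form estimators of every mean and covariance, each with root mean squared error at most $C\sqrt{1/N+\kappa_\beta(\nu)}$. Part (ii) gives a more general reduction.

**Corollary 1 (Sales data as a survey).** *The firm can transform the $N$ records into vectors whose joint law is within total variation distance $\binom N2\kappa_\beta(\nu)$ of that of $(V_n+Z_n)_{n\le N}$. Here the $Z_{ni}$ are independent Laplace variables of scale 9, independent of the valuations.*

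### 4.3. The Minimax Rate for Demand Curves

Define
$$R^{\rm one}(N,\bar\kappa)=\inf\ \sup_{\nu:\,\kappa(\nu)\le\bar\kappa}\ \max_i\ \mathbb E\int_0^1|\hat D_i(t)-D_i(t)|\,dt,$$
where the infimum is over one-menu policies and estimators. Define $R^{\rm exp}$ in the same way for experimenting policies.

**Theorem 2.** *For all $I\ge2$, $N\ge1$ and $2e^{-(I-1)/181}\le\bar\kappa\le1$,*
$$c\Big(\frac1N+\bar\kappa\Big)^{1/3}\le R^{\rm one}(N,\bar\kappa)\le11\Big(\frac1N+\bar\kappa\Big)^{1/3},$$
$$cN^{-1/3}\le R^{\rm exp}(N,\bar\kappa)\le11N^{-1/3}.$$
*Algorithm 1 attains the first upper bound for every $\bar\kappa$, with $\beta=1$ and $h=\min\{1,(1/N+\bar\kappa)^{1/3}\}$.*

The range of $\bar\kappa$ is almost the largest possible, since Jensen's inequality gives $\kappa(\nu)\ge e^{-I/180}$ for every $\nu$. In Example 3 with $\sigma^2(U)\ge\sigma^2$, one menu attains the rate $N^{-1/3}$ for all $N\le e^{\sigma^2I/91}$.

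For the lower bound, consider a population of order $1/\bar\kappa$ widely separated types. By (3), one menu asks each type a single threshold question, and further customers only repeat the answers.

### 4.4. The Joint Distribution and Bundle Demand

Unbiased estimation of a function of all $I$ valuations can have variance exponential in $I$. Allowing a small bias removes this dependence on the dimension.

**Theorem 3.** *Let $\epsilon,\eta\in(0,\frac12]$ and post the menu (1). There are $N_0\le C_\epsilon(I+\log(1/\eta))$ and estimators based on $N_0$ customers with the following property. For every $\nu$ on $[0,1]^I$, with probability at least $1-\eta-N_0^2\kappa_\beta(\nu)$:*

*(i) for all $t\in[0,1]^I$,*
$$F(t)-\epsilon\le\hat F(t)\le F(t+\epsilon\mathbf 1)+\epsilon;$$

*(ii) for all bundles $x$ and all $t\ge0$,*
$$D_x\big((1+\epsilon)t+\epsilon\big)-\epsilon\le\hat D_x(t)\le D_x(t)+\epsilon.$$

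*For (i) alone, one can take $C_\epsilon=\exp(C\epsilon^{-1}\log(1/\epsilon))$.*

For small $\epsilon$, order $I$ customers are needed even if valuations are observed directly. Let half of the valuations be independent coin flips, and let the other half form a random standard basis vector. Then (i) estimates a distribution on $I/2$ points in total variation, which requires order $I$ samples.

Both parts reduce to estimating quantities of the form $\mathbb E\prod_i(1-\phi_i(V_i))$. The statistic $\prod_i(1-g_{\phi_i}/s)$ has second moment at most one when the complex number $s$ has large real part. Its mean is a bounded analytic function on $\operatorname{Re}s>\frac12$. We extrapolate to $s=1$ at a cost that does not depend on $I$.

## 5. Model Extensions

### 5.1. Product Synergy within Categories

Suppose the products form known categories of size $k$, and let $d=2^k-1$. A customer has a value in $[0,1]$ for each of the $d$ nonempty subsets of each category. Values add across categories and are unrestricted within them. Let $V$ list all these values, and let $F_j$ be the joint distribution function of the $d$ values in category $j$.

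**Proposition 1.** *There is a one-menu policy with the following property. If $\mathbb E\exp\big(-\|V-V'\|_2^2/(60(d+2)^2)\big)\le\bar\kappa$, then every category $j$ has an estimator with*
$$\mathbb E\int_{[0,1]^d}|\hat F_j-F_j|\le C_d\Big(\frac1N+\bar\kappa\Big)^{1/(d+2)}.$$

For $k=2$, this estimates the joint law of $(V_{\{1\}},V_{\{2\}},V_{\{1,2\}})$. That law determines both the correlation in tastes and the distribution of the synergy $V_{\{1,2\}}-V_{\{1\}}-V_{\{2\}}$. We do not claim that this rate is optimal.

### 5.2. Censored Demand

Return to additive valuations. Suppose the firm sees only customers who buy something and does not know how many others visited.

**Proposition 2.** *Under the menu (1) with $\beta=1$, apply the estimators to purchasers only. The bound for Algorithm 1 in Theorem 2 increases by at most $16\sqrt{\bar\kappa}$, so its order is unchanged. The failure probability in Theorem 3 increases by at most $N_0\sqrt{\kappa(\nu)}$.*

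### 5.3. Menu Size and Revenue

The menu (1) can have exponentially many plans, and it ignores revenue. We address the two issues separately.

**Proposition 3 (Short menus).** *In Example 3, suppose $\sigma^2(U)\ge\sigma^2$ for a known $\sigma>0$, and let $2\le N\le e^{\sigma^2I/273}$. Put $\beta^2=273\log N/(\sigma^2I)$ and $M=\lceil N^{70/\sigma^2}\rceil$.*

*(i) If only the first $M$ plans are used, the $N$ records are within total variation distance $1/N$ of the ideal experiment. In particular, each $D_i$ can be estimated with expected $L^1$ error at most $CN^{-1/3}$.*

*(ii) There is a one-menu policy listing at most $2M$ nonempty bundles in expectation under which this error is at most $C(I/N)^{1/3}$.*

**Proposition 4 (Retaining revenue).** *Fix regular prices $\bar p\in[0,1]^I$ and $\epsilon\in(0,1]$. There is a one-menu policy whose expected revenue per customer is at least $(1-\epsilon)\sum_i\bar p_iD_i(\bar p_i)$ for every $\nu$. If $\kappa_{\epsilon/4}(\nu)\le\bar\kappa$, its data estimate each $D_i$ with expected $L^1$ error at most $C_\epsilon(1/N+\bar\kappa)^{1/3}$.*

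## 6. Conclusion

With bounded additive valuations and diverse customers, one randomly drawn bundle menu supplies the variation that is usually obtained by changing prices. Neither independence nor a parametric model is needed. For demand curves, the effective sample size is of order $\min\{N,1/\bar\kappa\}$, and no one-menu policy does better in the worst case.

Several questions remain. We have not optimized the constants or tested the menu numerically, and (4) becomes informative only with thousands of products. As is usual in this literature, each customer buys one bundle; customers who can combine several plans would require another design. Synergy across overlapping categories and the best dependence on $\epsilon$ in Theorem 3 are also open.

## References

Angel O, Spinka Y (2019) Pairwise optimal coupling of multiple random variables. arXiv:1903.00632.

Bajari P, Benkard CL (2005) Demand estimation with heterogeneous consumers and unobserved product characteristics: A hedonic approach. *J. Political Econom.* 113(6).

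Chen N, Farajollahzadeh S, Jin Q, Shen F, Wang G (2022) Learning customer preferences from bundle sales data. arXiv:2209.04942, revised version.

Dagsvik JK (1994) Discrete and continuous choice, max-stable processes, and independence from irrelevant attributes. *Econometrica* 62(5).

Dai Y, Lin T, Slivkins A (2026) The power of two choices in dynamic pricing: As good as full feedback, instance-wise. arXiv:2611.10345.

Ekeland I, Heckman JJ, Nesheim L (2004) Identification and estimation of hedonic models. *J. Political Econom.* 112(S1).

Fox JT, Lazzati N (2017) A note on identification of discrete choice models for bundles and binary games. *Quant. Econom.* 8(3).

Gentzkow M (2007) Valuing new goods in a model with complementarity: Online newspapers. *Amer. Econom. Rev.* 97(3).

Groeneboom P, Wellner JA (1992) *Information Bounds and Nonparametric Maximum Likelihood Estimation* (Birkhäuser).

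Impagliazzo R, Levin LA, Luby M (1989) Pseudo-random generation from one-way functions. *Proc. STOC*.

Jedidi K, Jagpal S, Manchanda P (2003) Measuring heterogeneous reservation prices for product bundles. *Marketing Sci.* 22(1).

Kalavasis A, Mehrotra A, Zampetakis M, Zhou F, Zhu Z (2026) Mean estimation from coarse data: Characterizations and efficient algorithms. arXiv:2602.23341.

Last G, Penrose M (2018) *Lectures on the Poisson Process* (Cambridge University Press).

Letham B, Sun W, Sheopuri A (2014) Latent variable copula inference for bundle pricing from retail transaction data. *Proc. ICML*.

Li CT, Anantharam V (2019) Pairwise multi-marginal optimal transport and embedding for earth mover's distance. arXiv:1908.01388.

Li CT, El Gamal A (2018) Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inform. Theory* 64(11).

Ma W, Simchi-Levi D (2022) Constructing demand curves from a single observation of bundle sales. *Proc. WINE*, 150–166.

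Moitra A, Saks M (2013) A polynomial time algorithm for lossy population recovery. *Proc. FOCS*.

Polyanskiy Y, Suresh AT, Wu Y (2017) Sample complexity of population recovery. *Proc. COLT*.

Tsybakov AB (2009) *Introduction to Nonparametric Estimation* (Springer).

Wang K (2026) Random utility model with endogenously assigned menus. arXiv:2607.08218.

Yu X, Ma W, Zhao M (2026) Experimental assortments for choice estimation and nest identification. arXiv:2602.16137.

## Appendix. Proofs

### A.1. Proof of Lemma 1

Independence holds because $Q_v$ is a product measure. Write $u=v_i$, $\phi=\phi_i$, and $g$ for the score. Differentiation gives $z'(q)-\beta z(q)=-\beta(2-q)$. The bracket in (2) therefore equals $e^{\beta q}\frac{d}{dq}[e^{-\beta q}z(q)\phi(q)]$ almost everywhere, and
$$\mathbb Eg=\frac{e^{\beta u}}{z(u)}\int_0^u\frac{d}{dq}\big[e^{-\beta q}z(q)\phi(q)\big]\,dq=\phi(u).$$
The score vanishes unless $q<u$. For an $L$-ramp this gives $-2\phi(u)\le g\le6L$. Taking expectations in $(g+2\phi(u))(6L-g)\ge0$ yields $\mathbb Eg^2\le18L\phi(u)$. ∎

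### A.2. Proof of Theorem 1

**Step 1: overlap.** Let $\rho(v,v')=\int\sqrt{w_vw_{v'}}\,d\Pi$. We show that
$$\rho(v,v')\le\exp(-\beta^2\|v-v'\|_2^2/90).\tag{5}$$
The left side is a product of one-dimensional factors $\rho_i$. Let $u=v_i$ and $u'=v_i'$, and let $a$ and $b$ be the square roots of the two densities with respect to $\lambda$. By Lagrange's identity, keeping only the atoms,
$$1-\rho_i^2=\frac12\iint\big(a(q)b(r)-a(r)b(q)\big)^2\lambda(dq)\lambda(dr)\ge\frac{(e^{\beta u/2}-e^{\beta u'/2})^2}{z(u)z(u')}.$$
The numerator is at least $e^{\beta(u+u')/2}\beta^2(u-u')^2/4$. Also,
$$e^{-\beta u/2}z(u)=2\cosh\tfrac{\beta u}2+(1-u)e^{-\beta u/2}+\tfrac2\beta\sinh\tfrac{\beta u}2\le2\cosh\tfrac12+(1-u)+2u\sinh\tfrac12\le2\sqrt e.$$
Hence $1-\rho_i^2\ge\beta^2(u-u')^2/(16e)$, so $\rho_i\le\exp(-\beta^2(u-u')^2/(32e))$. Since $32e<90$, (5) follows.

**Step 2: the joint law of the selections.** Condition on the valuations. Write $w_n=w_{V_n}$, $Q_n=Q_{V_n}$ and $\xi_n=\min_aT_a/w_n(q^a)$. Let $\mu$ be the law of $(\xi_n,q_n)_{n\le N}$. Let $\mu^*$ make these $2N$ variables independent, with $\xi_n$ standard exponential and $q_n\sim Q_n$.

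The points $(T_a,q^a)$ form a Poisson process $\mathcal P$ with intensity $\Lambda=dt\otimes\Pi$. The multivariate Mecke formula (Last and Penrose 2018, Theorem 4.4) states that, for measurable $H\ge0$,
$$\mathbb E\sum_{\text{distinct }b_1,\dots,b_N\in\mathcal P}H(b_1,\dots,b_N,\mathcal P)=\int\mathbb EH\big(b_1,\dots,b_N,\mathcal P\cup\{b_1,\dots,b_N\}\big)\,d\Lambda^N.$$
Write $b_n=(\xi_nw_n(q_n),q_n)$, so that $\Lambda(db_n)=d\xi_n\,Q_n(dq_n)$. Up to null sets, every customer $n$ selects $b_n$ exactly when two conditions hold. First, no customer prefers another's point, which is the event
$$\mathcal A=\{\xi_mw_m(q_m)>\xi_nw_n(q_m)\text{ for all }m\ne n\}.$$
Second, $\mathcal P$ has no point $(t,q)$ with $t<\max_n\xi_nw_n(q)$. This has probability
$$\exp\Big(-\int\max_n\xi_nw_n\,d\Pi\Big)\ge\exp\Big(-\sum_n\xi_n\Big).$$
Thus the part of $\mu$ on which the selected plans are distinct already dominates $\mathbb 1_{\mathcal A}\mu^*$. In particular,
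$$\mu\ge\mathbb 1_{\mathcal A}\,\mu^*.\tag{6}$$
For a single customer $\mathcal A$ is the whole space, so $\mu=\mu^*$. This proves (i).

**Step 3: total variation.** Under $\mu^*$, given all the prices, the $(m,n)$ inequality in $\mathcal A$ fails with probability
$$\frac{w_n(q_m)}{w_m(q_m)+w_n(q_m)}\le\frac12\sqrt{\frac{w_n(q_m)}{w_m(q_m)}}.\tag{7}$$
Integrating and summing over ordered pairs gives $\mu^*(\mathcal A^c)\le\sum_{m<n}\rho(V_m,V_n)$. By Step 2, this bounds both the total variation distance and the probability that the plans are not all distinct. Averaging over valuations and using (5) proves (ii).

**Step 4: covariance.** Take two customers, and write $\rho=\rho(V_1,V_2)$ and $g_n=g(q_n,y_n)$. By (6), $\mu-\mu^*=R^+-R^-$ for the nonnegative measures
$$R^+=\mu-\mathbb 1_{\mathcal A}\mu^*,\qquad R^-=\mathbb 1_{\mathcal A^c}\mu^*.$$
By (i), $R^+$ and $R^-$ have the same $q_1$-marginal and the same $q_2$-marginal. Since $|g_1g_2|\le\frac12(G(q_1)^2+G(q_2)^2)$,
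$$\Big|\int g_1g_2\,d(\mu-\mu^*)\Big|\le\int\big(G(q_1)^2+G(q_2)^2\big)\,dR^-.$$
Let $\bar Q=\rho^{-1}\sqrt{w_1w_2}\,\Pi$. By (7), the $(q_1,q_2)$-marginal of $R^-$ is at most $\frac\rho2(\bar Q\otimes Q_2+Q_1\otimes\bar Q)$. Each of $Q_1$, $Q_2$ and $\bar Q$ is a product of probability measures with density at most $e$ relative to $\lambda/3$. The last display is therefore at most $2\rho e^k\int G^2d\Pi$.

Averaging over valuations gives $|\operatorname{Cov}(g_1,g_2)|\le2\kappa_\beta(\nu)e^k\int G^2d\Pi$. By (i), $\mathbb Eg_1=\mathbb E^*g$ and $\operatorname{Var}g_1\le e^k\int G^2d\Pi$. This proves (iii). ∎

### A.3. Proof of Corollary 1

Let $\ell(r)=e^{-|r|/9}/18$ and $\psi_r(u)=\ell(r-u)-\ell(r)$. On $[0,1]$, both $|\psi_r|$ and $|\psi_r'|$ are at most $e^{1/9}\ell(r)/9$. Hence
$$|g_{\psi_r}|\le(2e+2)e^{1/9}\ell(r)/9<\ell(r).$$
Both $\psi_r(q)$ and $\psi_r'(q)$ integrate to zero in $r$, so $r\mapsto\ell(r)+g_{\psi_r}(q_{ni},y_{ni})$ is a probability density. Draw independently from it for each $n$ and $i$. In the ideal experiment, Lemma 1 shows that, given the valuations, the draws are independent with densities $\ell(r-V_{ni})$. Now apply Theorem 1(ii). ∎

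### A.4. Proof of Theorem 2

**Upper bounds.** We have $D_i(t+h)\le\mathbb E\phi_t(V_i)\le D_i(t)$, so the integrated bias is at most $h$. The score $g_{\phi_t}$ is bounded by the function $G$ equal to $6/h$ on $[t,t+h]\cap(0,1)$ and to 2 elsewhere. Thus $\int G^2d\Pi\le16/h$. Truncation to $[0,1]$ cannot increase the error, so Lemma 1 and Theorem 1(iii) give
$$\mathbb E\int_0^1|\hat D_i-D_i|\le h+\sqrt{\frac{16e}{h}\Big(\frac1N+2\kappa_\beta(\nu)\Big)}.\tag{8}$$
The error is also at most one. The stated bandwidth now gives the bound on $R^{\rm one}$. Redrawing the menu for each customer produces the ideal experiment, in which (8) holds without the term $2\kappa_\beta(\nu)$. This gives the bound on $R^{\rm exp}$.

**Lower bounds.** We use the following standard fact, with a proof for completeness.

**Lemma A.1.** *For each $n$ there is a finite family of continuous distribution functions $F_\omega$ on $[0,1]$ with this property. Let $\omega$ be uniform, and let $W_1,\dots,W_n$ be independent draws from $F_\omega$. Any randomized procedure that sequentially chooses thresholds $\tau_j$ and observes $\mathbb 1\{W_j>\tau_j\}$ has $\mathbb E\int_0^1|\hat F-F_\omega|\ge n^{-1/3}/128$.*

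*Proof.* Split $[\frac14,\frac34]$ into $m=\lceil n^{1/3}\rceil$ equal intervals. Let $\Delta_l$ be the tent with slopes $\pm1$ supported on interval $l$. It has height $b=1/(4m)$ and area $b^2$. For $\omega\in\{0,1\}^m$, put $F_\omega(t)=t+\sum_l\omega_l\Delta_l(t)$.

Let $P_\omega$ be the law of the observations, and let $\omega^l$ be $\omega$ with bit $l$ flipped. A threshold contributes to $\mathrm{KL}(P_\omega\|P_{\omega^l})$ only if it lies inside interval $l$. There both distribution functions lie in $[\frac14,\frac34]$, so the contribution is at most $16b^2/3$. The chain rule gives $\sum_l\mathrm{KL}(P_\omega\|P_{\omega^l})\le n/(3m^2)$.

By the inequalities of Pinsker and Jensen, the average over $l$ of $\mathrm{TV}(P_\omega,P_{\omega^l})$ is at most $\sqrt{n/(6m^3)}\le\frac12$. The expected loss on interval $l$, averaged over $\omega$ and $\omega^l$, is at least $b^2(1-\mathrm{TV}(P_\omega,P_{\omega^l}))/2$. The total is at least $mb^2/4=1/(64m)\ge n^{-1/3}/128$. ∎

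Let $K=\lceil128^6/\bar\kappa\rceil$. For independent uniform $u^1,\dots,u^K\in\{0,1\}^{I-1}$,
$$\mathbb E\,\frac1{K^2}\sum_{a,b}e^{-\|u^a-u^b\|_2^2/90}\le\frac1K+\Big(\frac{1+e^{-1/90}}2\Big)^{I-1}\le\frac1K+e^{-(I-1)/181}\le\bar\kappa.$$
Fix a list for which the double average is at most $\bar\kappa$. Every population in which $V_{-1}$ is uniform on this list has $\kappa(\nu)\le\bar\kappa$.

First let $V_1\sim F_\omega$ be independent of $V_{-1}$, using the family for $n=N$. By (3), the data under any experimenting policy can be simulated with one threshold query per customer. Lemma A.1 gives $R^{\rm one}\ge R^{\rm exp}\ge N^{-1/3}/128$.

Next use the family for $n=K$. Draw $W_1,\dots,W_K$ from $F_\omega$, and let $\nu$ be uniform on the points $(W_a,u^a)$. Under a one-menu policy, the data for any $N$ can be simulated from the menu and the $K$ bits $\mathbb 1\{W_a>\tau(u^a)\}$. Lemma A.1 therefore applies to $1-\hat D_1$.

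The true $1-D_1$ is the empirical distribution function of the $W_a$. Its expected $L^1$ distance from $F_\omega$ is at most $1/(2\sqrt K)$. Since $K^{1/6}\ge128$,
$$R^{\rm one}\ge\frac{K^{-1/3}}{128}-\frac{K^{-1/2}}2\ge\frac{K^{-1/3}}{256}\ge c\bar\kappa^{1/3}.$$
The two lower bounds on $R^{\rm one}$ together give the theorem. ∎

### A.5. Proof of Theorem 3

**Lemma A.2.** *Let $\epsilon,\eta\in(0,\frac12]$, and fix $J$ vectors $(\phi_1,\dots,\phi_I)$ of $L$-ramps. In the ideal experiment, $\lceil8\log(J/\eta)\rceil\exp(CL\log(2L/\epsilon))$ records suffice to estimate all $J$ quantities $\mathbb E\prod_i(1-\phi_i(V_i))$ within $\epsilon$, with probability at least $1-\eta$.*

*Proof.* Fix one vector of ramps, with scores $g_1,\dots,g_I$, and put $B=18L$. For complex $|\zeta|<1$, define
$$s(\zeta)=\frac12+\Big(B-\frac12\Big)\frac{1-\zeta}{1+\zeta},\qquad\Gamma(\zeta)=\prod_i\Big(1-\frac{g_i}{s(\zeta)}\Big)=\sum_{l\ge0}c_l\zeta^l.$$
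We have $\operatorname{Re}s>\frac12$ on the disc and $s(\zeta_0)=1$ at $\zeta_0=1-1/B$. The coefficients $c_l$ are real and can be computed from one record.

By Lemma 1,
$$\mathbb E^*\Gamma(\zeta)=\mathbb E\prod_i\Big(1-\frac{\phi_i(V_i)}{s(\zeta)}\Big).$$
At $\zeta_0$ this is the target. Every factor has modulus at most one, because $0\le\phi_i\le1<2\operatorname{Re}s$. Cauchy's formula and Fubini's theorem give $|\mathbb E^*c_l|\le1$ for all $l$.

On the circle $|\zeta|=\frac13$ we have $\operatorname{Re}\frac{1-\zeta}{1+\zeta}\ge\frac12$, so $2\operatorname{Re}s\ge B$. There, by Lemma 1,
$$\mathbb E^*\Big[\Big|1-\frac{g_i}s\Big|^2\,\Big|\,V\Big]=1-\frac{2\phi_i(V_i)\operatorname{Re}s-\mathbb E^*[g_i^2\mid V]}{|s|^2}\le1.$$
Conditional independence gives $\mathbb E^*|\Gamma|^2\le1$ on this circle. By Parseval's identity, $\sum_l9^{-l}\mathbb E^*c_l^2\le1$.

Let $r=\lceil B\log(2B/\epsilon)\rceil$ and $H=\sum_{l<r}c_l\zeta_0^l$. The bias of $H$ is at most $\sum_{l\ge r}\zeta_0^l\le Be^{-r/B}\le\epsilon/2$. By Cauchy–Schwarz, $\mathbb E^*H^2\le\sum_{l<r}9^l\le9^r$.

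By Chebyshev's inequality, the average of $H$ over $\lceil16\cdot9^r/\epsilon^2\rceil$ records is within $\epsilon$ of the target with probability at least $\frac34$. By Hoeffding's inequality, the median of $\lceil8\log(J/\eta)\rceil$ such averages fails with probability at most $\eta/J$. A union bound finishes the proof. ∎

We now prove each part in the ideal experiment with failure probability $\eta/2$. Theorem 1(ii) then transfers both to the single menu.

**Part (i).** Let $L=\lceil2/\epsilon\rceil$ and $h=1/L$. For $t'\in\{0,h,\dots,1\}^I$, the ramps of Algorithm 1 satisfy
$$F(t')\le\mathbb E\prod_i\big(1-\phi_{t'_i}(V_i)\big)\le F(t'+h\mathbf 1).$$
Apply Lemma A.2 with $J=(L+1)^I$, and define $\hat F(t)$ by rounding $t$ up to the grid. Since $2h\le\epsilon$, this proves (i) with the stated constant.

**Part (ii).** For $t>I$, set $\hat D_x(t)=0$. Otherwise let $\gamma=\sqrt{1+\epsilon}$, and round $t$ up to a point $t'$ of the grid $\{(\epsilon/2)\gamma^j:j\ge0\}$. Then $\gamma t'\le(1+\epsilon)t+\epsilon$.

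Choose a continuous $\chi:[0,1]\to[0,1]$ that equals one on $[0,e^{-\gamma}]$ and zero on $[e^{-1},1]$. It satisfies
$$D_x(\gamma t')\le\mathbb E\chi(e^{-x\cdot V/t'})\le D_x(t').$$
Approximate $\chi$ uniformly within $\epsilon/2$ by a polynomial $\sum_{l\le m}a_lu^l$ that depends only on $\epsilon$. It suffices to estimate each $\mathbb Ee^{-l\,x\cdot V/t'}$ within $\epsilon/(2+2\sum_l|a_l|)$. These quantities have the form in Lemma A.2, with the $(2m/\epsilon)$-ramps $\phi_i(u)=1-e^{-lx_iu/t'}$. The number of triples $(x,t',l)$ is at most $e^{C_\epsilon I}$, which proves (ii). ∎

### A.6. Proofs for Section 5

Steps 2–4 of Section A.2 use only two properties: $\Pi$ is a product over blocks, and the surplus is a sum of block terms in $[0,1]$. For each modified menu it therefore suffices to redo Step 1 and supply an unbiased score.

**Proof of Proposition 1.** Take $\beta=1$ and the same fees. In each category, a plan prices the $d$ nonempty subsets by an independent vector from the normalization of
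$$\delta_{\mathbf 1}+\sum_{o=1}^d\delta_{\mathbf 1-e_o}+\mathrm{Leb}_{[0,1]^d}.$$
The plan charges its fee plus the prices of the subsets bought. For category values $v$, the surplus is $\max_o(v_o-q_o)^+$, and the normalizing constant is
$$z(v)=2+\sum_oe^{v_o}+\int_0^1e^r\Big[1-\prod_o\big(1-(v_o-r)^+\big)\Big]dr\le(d+2)e.$$
Apply Lagrange's identity to the pairs of atoms $(\mathbf 1,\mathbf 1-e_o)$. It gives $1-\rho_j^2\ge\|v-v'\|_2^2/(4e^2(d+2)^2)$ in each category. Since $8e^2<60$, Theorem 1 holds with the index in the proposition.

For $t\in[0,1-h]^d$, let $\psi(v)=\prod_o(1-\phi_{t_o}(v_o))$. Each factor vanishes at $v_o=1$. The formula for $z$ writes it as a signed mixture, of total mass at most $C_d$, of products of univariate functions with values and slopes bounded by $e$. Integrating each product coordinate by coordinate gives
$$\psi(v)z(v)=\int_{[v,\mathbf 1]}\gamma(q)\,dq,\qquad|\gamma(q)|\le C_d\prod_o\big(1+h^{-1}\mathbb 1\{t_o\le q_o\le t_o+h\}\big),$$
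for a known function $\gamma$.

Use the score $\gamma(q)$ when the category's prices lie in $(0,1)^d$ and nothing is bought from it, and zero otherwise. For such prices, buying nothing is almost surely the event $q>v$, on which the surplus is zero. The score therefore has mean $\psi(v)$. By Theorem 1(iii), its sample average has mean squared error at most $C_d(1/N+\bar\kappa)h^{-d}$.

Since $F_j(t)\le\mathbb E\psi\le F_j(t+h\mathbf 1)$, the integrated bias is at most $dh$. The omitted values of $t$ have volume at most $dh$, and there we set $\hat F_j=0$. Truncate to $[0,1]$ and take $h=\min\{1,(1/N+\bar\kappa)^{1/(d+2)}\}$. ∎

**Proof of Proposition 2.** Given the menu, let $\theta$ be the share of customers who buy nothing. They all select plan 1, so Theorem 1(ii) gives $\mathbb E\theta^2\le\kappa(\nu)$ and hence $\mathbb E\theta\le\sqrt{\kappa(\nu)}$.

Start from an uncensored sample and replace each non-purchaser by an independent purchaser. The result is a sample of independent purchasers. (If $\theta=1$, report any estimate with values in $[0,1]$.) Every record satisfies $\int_0^1|g_{\phi_t}|\,dt\le8$, so the replacement changes $\hat D_i$ by at most $16\mathbb E\theta$ in expected $L^1$ norm. Among $N_0$ customers, some replacement occurs with probability at most $N_0\mathbb E\theta$. ∎

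**Proof of Proposition 3.** The assumptions give $\beta\le1$, and (4) gives $\kappa_\beta(\nu)\le N^{-3}$. Let $a^*$ be the plan selected by a customer with valuations $v$. Counting earlier plans with the Mecke formula,
$$\mathbb E[a^*-1]\le\iint t\,e^{-t/w_v(q)}\,dt\,\Pi(dq)=\int w_v^2\,d\Pi.$$
A variable $Y\in[1,e^\beta]$ satisfies
$$\mathbb EY^2\le(1+e^\beta)\mathbb EY-e^\beta\le\cosh^2(\beta/2)\,(\mathbb EY)^2.$$
Applying this to each product gives $\int w_v^2d\Pi\le e^{\beta^2I/4}=N^{68.25/\sigma^2}$. As $\sigma^2\le\frac14$, Markov's inequality gives $\mathbb P(a^*>M)\le N^{-7}$. The total variation distance is at most $\binom N2N^{-3}+N^{-6}\le1/N$. Together with (8) for the ideal experiment, this proves (i).

For (ii), let $\alpha=1/I$ and replace $\lambda$ by $\delta_0+\delta_1+\alpha\,\mathrm{Leb}$. The new normalizing constant $z_\alpha$ is at most $z$, so (5) and the preceding argument still hold. As in Lemma 1, the score
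$$\alpha^{-1}y\big[z_\alpha(q)\phi'(q)-\beta(1+\alpha-\alpha q)\phi(q)\big]$$
is unbiased. For $\phi_t$, it has an envelope that vanishes at the atoms and satisfies $\int G^2d\Pi\le20I/h$. Taking $h=\min\{1,(I/N)^{1/3}\}$ gives the error bound.

For each plan, list only the bundles that contain all its products priced at zero and none priced at one. The expected number is $(1+\alpha/(2+\alpha))^I<2$. Price each listed bundle at its cheapest plan among the first $M$. Every customer's best plan still has an optimal bundle on the list, so the records are unchanged. ∎

**Proof of Proposition 4.** Take $\beta=1$ and $b=6/\epsilon$. For product $i$, replace $\lambda$ by $\lambda+b\delta_{\bar p_i}$, and set $y_i=0$ at all atoms. The normalizing constant becomes $z_i(u)=z(u)+be^{(u-\bar p_i)^+}$. It satisfies $e^{-u/2}z_i(u)\le(2+b)\sqrt e\le8\sqrt e/\epsilon$. Step 1 then gives (5) with $\epsilon/4$ in place of $\beta$.

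The score $y[z_i\phi'+(z_i'-z_i)\phi]$ is unbiased by the computation in Lemma 1. For $\phi_t$, its envelope is at most $1+b/2$ times the one in Section A.4. This gives the error bound.

Under $Q_v$, the price of product $i$ equals $\bar p_i$ with probability at least $b/(b+2e)\ge1-\epsilon$. Fees are nonnegative, so a customer pays at least $\sum_i\bar p_i\mathbb 1\{q_i=\bar p_i<v_i\}$. Taking expectations proves the revenue bound. ∎
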